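\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\vertiii}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{\bf False Edges in the Spike-and-Slab Posterior for Graphical Models: A Sharp Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BAGUS procedure of Gan, Narisetty and Liang puts a mixture of two Laplace priors on the entries of a precision matrix. It reports edge inclusion probabilities evaluated at the posterior mode, as a substitute for the exact ones. We ask when the two agree. For well-conditioned Gaussian models on graphs of polynomial growth, under the tuning that makes the mode rate optimal, agreement ends at dimension $p\asymp\sqrt n\,(\log n)^{7/2}$. Below this order the exact posterior recovers the graph. Above it, false edges receive posterior probability tending to one while their plug-in probabilities tend to zero. The false edges follow the square of the covariance matrix $\Sigma$: if $v_0$ is the scale of the spike, the off-diagonal entries of a posterior draw are displaced by $-8n^2v_0^6\tr(\Sigma^3)\,\Sigma^2$. We prove this expansion uniformly over the entries for $p\le n^{2/3-\epsilon}$, and for $p\le n^{1-\epsilon}$ when the graph has bounded components. For $p\ge n^2$ the posterior concentrates on the empty graph. The mode is consistent in all these regimes.
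\end{abstract}

\noindent{\it Keywords:} Gaussian graphical model, spike-and-slab Lasso, posterior inclusion probability, posterior bias

\section{Introduction}

The zeros of a Gaussian precision matrix describe which variables are conditionally independent. One attraction of estimating this matrix by Bayesian methods is that each possible edge of the graph receives a probability. Continuous spike-and-slab priors are a convenient way to obtain such probabilities. Each off-diagonal entry is drawn from a narrow or a wide density, and an edge is present when its entry comes from the wide one.

These priors are used in two ways. The first is to \emph{sample the posterior}, as in \citet{wang15}. The second is to \emph{maximize the posterior} and evaluate the conditional inclusion probabilities at the maximizer. \citet{gan} took the second route with the spike-and-slab Lasso prior of \citet{rg}, and named the method BAGUS. Related procedures appear in \citet{li} and \citet{arenaza}. The theory of BAGUS concerns the mode and uses a spike of scale $(n\log p)^{-1/2}$. Its plug-in probabilities are introduced as approximations to the exact ones, but the quality of the approximation is not studied.

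Results on the whole posterior concern much narrower spikes. \citet{bg} use a point mass, \citet{sagar} a global scale polynomially smaller than $n^{-1/2}$, and \citet{shen} a Laplace spike of scale below $\max(p^2,n)^{-4}$. All three prove contraction in Frobenius norm. In the other direction, \citet{castillo} showed in the normal means model that a Laplace prior tuned for its mode gives a posterior that is too spread out in $\ell_2$. Spread alone does not harm selection, because every null coordinate may still lie below the inclusion threshold.

It is therefore natural to ask whether the exact inclusion probabilities of BAGUS tell the same story as the reported ones. Our contributions are as follows.
\begin{itemize}
\item We locate the posterior entry by entry. Its diagonal is inflated by $2v_0^2\tr\Sigma$, and its off-diagonal entries are displaced by $-8n^2v_0^6\tr(\Sigma^3)\Sigma^2$. Neither displacement involves the slab or the prior inclusion probability.
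\item We find the dimension at which selection fails, up to a constant factor. It is $\sqrt n(\log n)^{7/2}$, far below $p=n$. Past it, variables that are pure noise can create a false edge between two other variables.
\item We show that in very high dimension the posterior loses all its edges.
\end{itemize}

Section 2 describes the model and the source of the displacement. Section 3 states the results and Section 4 gives two examples. The proofs are in Appendices A and B.

\subsection*{Notation}

For a matrix $X$ we write $\|X\|_F$, $\|X\|_2$, $\|X\|_\infty$ and $\vertiii{X}_\infty$ for the Frobenius norm, the spectral norm, the largest absolute entry and the largest absolute row sum. The standard basis vectors are $e_i$. The true precision matrix is $\Theta^0$, and $\Sigma=[\sigma_{ij}]$ is its inverse. The graph of $\Theta^0$ has adjacency matrix $R^0$ and graph distance $\dist(i,j)$. Throughout,
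\[
\lambda=\sqrt{(\log p)/n}.
\]

\section{The Posterior and Its Plug-in Approximation}

\subsection{Bayesian Formulation}

Let $Y_1,\dots,Y_n$ be independent $N(0,\Sigma)$ vectors, let $S=n^{-1}\sum_iY_iY_i^T$, and let $\ell(\Theta)=\frac n2\{\log\det\Theta-\tr(S\Theta)\}$. The posterior $\Pi$ of \citet{gan} is a joint law for a matrix $\Theta$ in $\mathcal C=\{\Theta\succ0:\|\Theta\|_2\le B\}$ and a symmetric array $R=[r_{ij}]$ of edge indicators. Its density is proportional to
\[
e^{\ell(\Theta)-\tau\tr\Theta}\prod_{i<j}
\Big(\frac{\eta}{2v_1}e^{-|\theta_{ij}|/v_1}\Big)^{r_{ij}}
\Big(\frac{1-\eta}{2v_0}e^{-|\theta_{ij}|/v_0}\Big)^{1-r_{ij}}.
\]
The marginal density of $\Theta$ on $\mathcal C$ is proportional to $e^{-L}$, where
\[
L(\Theta)=-\ell(\Theta)+\tau\tr\Theta+\sum_{i<j}\pen(\theta_{ij}),\qquad
\pen(t)=-\log\Big(\frac{\eta}{2v_1}e^{-|t|/v_1}+\frac{1-\eta}{2v_0}e^{-|t|/v_0}\Big).
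\]
We write $\Pi_R$ for the law of $\Theta$ given $R$. For $R=0$ this is $\Pi_0\propto e^{-L_0}$, where $L_0$ has $|t|/v_0$ in place of $\pen(t)$.

\subsection{Two Inclusion Probabilities}

Define $A$ by $\eta v_0/\{(1-\eta)v_1\}=p^{-A}$. Given $\Theta$, the indicators are independent, and $r_{ij}=1$ has probability $q(\theta_{ij})$, where
\begin{equation}\label{logit}
\log\frac{q(t)}{1-q(t)}=\Big(\frac1{v_0}-\frac1{v_1}\Big)|t|-A\log p .
\end{equation}
Note that $|\pen'|=q/v_1+(1-q)/v_0$. The exact inclusion probability $\Pi(r_{ij}=1)$ is the posterior mean of $q(\theta_{ij})$. BAGUS reports $q(\tilde\theta_{ij})$, where $\tilde\Theta$ is the mode.

\subsection{Why They Can Differ}

Put $\Delta=\Theta-\Theta^0$ and $U=\Theta^{-1}-\Sigma$. Direct multiplication gives
\begin{equation}\label{master}
\Delta=-\Theta U\Theta^0=-\Theta^0U\Theta^0+\Delta\Theta^{-1}\Delta .
\end{equation}
We shall see that the likelihood keeps the entries of $U$ of order $\lambda$. Any larger error must come from the last term, a Gram matrix of the columns of $\Delta$. At the mode these columns are short. In a posterior draw each has about $p$ entries of size $v_0$, so the diagonal of the Gram matrix has order $pv_0^2$.

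Its off-diagonal part measures the correlation between the spike entries in two columns. One would expect this correlation to have order $nv_0^2$. That term cancels, because the covariance of the score equals the Fisher information. The main work of the paper is to compute the next term, of order $(nv_0^2)^2$, which does not cancel.

\section{Theoretical Results}

\subsection{Conditions}

All limits are taken as $n,p\to\infty$ with $\log p=o(n)$. The numbers $k_1,B,d,c_0,\gamma,A$ are fixed.

\subsubsection{Conditions on $\Theta^0$ and the Dimension}
\begin{enumerate}
\item[(A1)] The eigenvalues of $\Theta^0$ lie in $[k_1,1/k_1]$, and $B>1/k_1$.
\item[(A2)] Every ball of radius $r\ge1$ in the graph has at most $dr^d$ vertices.
\item[(A3)] Every edge satisfies $|\theta^0_{ij}|\ge4A\lambda/c_0$, with $c_0$ as in (P) below.
\item[(D)] $n^{1/4}\le p\le n^\gamma$, where either (a) $\gamma<2/3$, or (b) $\gamma<1$ and every connected component has at most $d$ vertices.
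\end{enumerate}
Condition (A2) covers banded matrices, cycles, lattices and block diagonal matrices with bounded blocks. No irrepresentable condition is imposed. By Bernstein's inequality there is $C_1=C_1(k_1)$ such that, with probability tending to one,
\begin{equation}\label{noise}
\|W\|_\infty\le C_1\lambda,\qquad W=S-\Sigma .
\end{equation}

\subsubsection{Conditions on the Prior}
\begin{enumerate}
\item[(P)] $1/(nv_0)=c_0\lambda$ with $c_0\ge4C_1$; \ $v_1\ge2v_0$; \ $0<\tau\le1/v_0$; \ $A\ge A_0$.
\end{enumerate}
Here $A_0$ is a sufficiently large constant. It and the generic constants $C,c>0$ depend only on $(k_1,B,d,c_0,\gamma)$. In particular, $C$ and $c$ do not depend on $A$.

This is the scaling of Theorems 2 and 4 of \citet{gan}, except that the slab may be arbitrarily wide. The exponent $A$ permitted there grows with the signal strength, as their supplement makes explicit. We take it large, so that the prior strongly discourages edges.

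\subsection{Main Results}

We first record the behavior of the mode, as a benchmark.

\begin{prop}[The mode]\label{mode}
Assume (A1), (A2) and (P). With probability tending to one, every local minimizer $\tilde\Theta$ of $L$ on $\mathcal C$ satisfies $\|\tilde\Theta-\Theta^0\|_\infty\le C\lambda$, and $q(\tilde\theta_{ij})\le p^{-3}$ at every non-edge. Under (A3), also $q(\tilde\theta_{ij})\ge1-p^{-3}$ at every edge.
\end{prop}

These are the conclusions of \citet{gan}, in our setting. We give a separate proof because we cannot appeal to convexity of $L$. The second derivative of $\pen$ reaches $-(1/v_0-1/v_1)^2/4$, and the square is missing from the calculation in their Theorem 1.

The posterior is governed by the two numbers
\[
\alpha_n=2v_0^2\tr\Sigma\asymp\frac{p}{n\log p},\qquad
\beta_n=8n^2v_0^6\tr(\Sigma^3)\asymp\frac{p}{n(\log p)^3}.
\]

\begin{thm}[Location of the posterior]\label{center}
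Assume (A1), (A2), (D) and (P). With probability tending to one, $\Pi$ gives mass at least $1-p^{-3}$ to the matrices that satisfy both
\begin{align*}
\max_i\big|\theta_{ii}-\theta^0_{ii}-\alpha_n\big|&\le C\Big(\lambda+\frac{\alpha_n}{\sqrt{\log p}}\Big),\\
\max_{i\ne j}\big|\theta_{ij}-\theta^0_{ij}+\beta_n(\Sigma^2)_{ij}\big|&\le C\Big(\lambda+\frac{\beta_n}{\sqrt{\log p}}\Big).
\end{align*}
\end{thm}

Thus, within the range (D), the posterior contracts at the rate $\lambda$ in the maximum norm if and only if $p=O(\sqrt n(\log n)^{3/2})$. The graph survives a little longer. For $0<\epsilon<1$ let $E_\epsilon$ be the set of non-edges $i\ne j$ with $|(\Sigma^2)_{ij}|\ge\epsilon$.

\begin{thm}[Threshold for selection]\label{select}
Assume the conditions of Theorem \ref{center}.
\begin{enumerate}
\item[(i)] If $p\le\sqrt n(\log n)^{7/2}$ and (A3) holds, then $\Pi(R=R^0)\to1$ in probability.
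\item[(ii)] Fix $0<\epsilon<1$. If $p\ge(CA/\epsilon)\sqrt n(\log n)^{7/2}$, then in probability
\[
\Pi\big(r_{ij}=1\text{ for every }(i,j)\in E_\epsilon\big)\to1 .
\]
\end{enumerate}
\end{thm}

In case (i) the exact and plug-in probabilities agree uniformly in the limit. In case (ii) their difference tends to one on $E_\epsilon$, and it is the approximation that gives the correct answer. Strong true edges do not prevent this. A wider slab does not either, and a larger constant $A$ moves the threshold only by a constant factor.

In much higher dimension the posterior fails in the opposite direction.

\begin{thm}[Collapse]\label{collapse}
Assume (A1), (P) and $p\ge n$. Then in probability
\[
\Pi\Big(\max_{i\ne j}|\theta_{ij}|\le C\sqrt{n(\log p)/p}\Big)\to1 .
\]
If $p\ge n^2$, then $\Pi(R=0)\to1$ in probability.
\end{thm}

\subsection{Comparison with Existing Results}

The rate in \citet{bg}, \citet{sagar} and \citet{shen} is $\sqrt{(p+s)(\log p)/n}$ in Frobenius norm, where $s$ is the number of edges. It requires the spike entries to be negligible in total, and it loses a factor $\sqrt{p+s}$ when applied to one entry. Theorem \ref{center} treats a spike that is not negligible, resolves each entry, and identifies the bias with its constant. We know of no earlier expansion of this kind, and of no matching upper and lower dimension bounds for selection by a continuous spike-and-slab posterior on a precision matrix.

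The closest negative result is that of \citet{castillo}. In their normal means model the coordinates are independent under the posterior, so the spread of one cannot move another. Here the spread of many coordinates becomes a bias in a few, through the curvature in \eqref{master}. This is a form of the incidental parameter effect of \citet{ns}.

\citet{carter} show that truncating a separable prior to the positive definite cone favors sparser graphs. Theorem \ref{collapse} points the same way, for the doubly truncated set $\mathcal C$. Theorem \ref{select} has a different cause and the opposite sign. In its range the posterior stays away from the boundary of $\mathcal C$ (Lemma \ref{local}), and it adds edges.

\section{Examples}

\paragraph{A chain.} Let $\theta^0_{ii}=1$, $\theta^0_{i,i\pm1}=-1/4$, and let the other entries vanish. The series $\Sigma=\sum_{m\ge0}(I-\Theta^0)^m$ has nonnegative terms, so $(\Sigma^2)_{ij}\ge4^{-|i-j|}$. Take $p\asymp n^{0.6}$. The plug-in rule recovers the chain. By Theorem \ref{select}, the posterior joins all pairs within any fixed distance. Hence the proportion of false edges among those with $\Pi(r_{ij}=1)>1/2$ tends to one.

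\paragraph{Three variables and noise.} Keep the first three vertices of that chain and append $p-3$ independent standard normal variables. Then $(\Sigma^2)_{13}\ge1/16$. Take $p\asymp n^\gamma$. The probability $\Pi(r_{13}=1)$ tends to zero for $1/4<\gamma\le1/2$, and to one for $1/2<\gamma<1$. The posterior becomes certain that variables 1 and 3 interact directly, only because unrelated variables were included in the analysis.

\section{Conclusion}

A spike that is narrow enough for the mode need not be narrow enough for the posterior. Beyond $p\asymp\sqrt n(\log n)^{7/2}$, the probabilities reported by BAGUS remain a consistent selection rule, but in general they no longer approximate the posterior.

The results are asymptotic. The factor $c_0^{-6}(\log p)^{-3}$ in $\beta_n$ can be very small, and we make no claim about particular finite samples. We have not determined the posterior graph between the upper end of (D) and $p=n^2$, although Theorem \ref{collapse} shows that edges of constant size are estimated inconsistently once $p\gg n\log n$. Graphs with hubs and non-Gaussian data also remain open.

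\section*{Appendix A: Proofs of the Main Theorems}

We take $n$ large and work on the event \eqref{noise}. The following notation and standard facts are used throughout.

\begin{enumerate}
\item[i.] Gradients and Lipschitz constants on symmetric matrices refer to $\|\cdot\|_F$. A law $\mu\propto e^{-V}$ is \emph{$m$-strongly log-concave} if $V-\frac m2\|\cdot\|_F^2$ is convex, the value $+\infty$ being allowed. Such a law satisfies
\begin{align}
\mathrm{KL}(g^2\mu\,\|\,\mu)&\le(2/m)\,\mu(\|\nabla g\|_F^2)&&\text{if }\mu(g^2)=1,\label{lsi}\\
\mu\big(e^{t(f-\mu f)}\big)&\le e^{t^2/(2m)}&&\text{if $f$ is 1-Lipschitz;}\label{herbst}
\end{align}
see \citet{bl} and \citet[Chapter 5]{ledoux}. Its covariance is at most $1/m$, so its mean is a $(1/m)$-Lipschitz function of a linear term added to $V$. The Hessian of $-\ell$ is at least $n/(2B^2)$ on $\mathcal C$. Hence every $\Pi_R$ is $n/(2B^2)$-strongly log-concave.

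\item[ii.] Put $\rho=nv_0^2=1/(c_0^2\log p)$ and $\xi=-nv_0W$. Then $\|\xi\|_\infty\le1/4$ and $\lambda/v_0=c_0\log p$. For index pairs $a=(i,k)$ and $b=(j,l)$, the sampling covariance of $\xi_a$ and $\xi_b$ is
\[
\Gamma_{ab}=\rho(\sigma_{ij}\sigma_{kl}+\sigma_{il}\sigma_{kj}).
\]
Define the Hermite polynomial $\He_{rs}(u,w)$ as $\partial_{t_1}^r\partial_{t_2}^s$, at the origin, of
\[
\exp\{t_1u+t_2w-\tfrac12(t_1^2\Gamma_{aa}+2t_1t_2\Gamma_{ab}+t_2^2\Gamma_{bb})\}.
\]
For example, $\He_{11}=uw-\Gamma_{ab}$. The polynomial $\He_{rs}$ is bounded by $C(|u|+|w|+\sqrt\rho)^{r+s}$, and its gradient by the same expression with exponent $r+s-1$.

\item[iii.] For fixed $i,j$ and $Q\in\{I,\Sigma,\Sigma^2,\Sigma^3\}$, write
\[
\Av_Q F=\frac1p\sum_{k,l}Q_{kl}F(a,b),\qquad a=(i,k),\quad b=(j,l).
\]
A quantity is \emph{negligible} if it is $O(p^{-c})$ uniformly in the indices. It is then smaller than every power of $\rho$. The sign $\simeq$ means equality up to a negligible term.
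\end{enumerate}

We need four lemmas, which are proved in Appendix B. The first uses exponential weights in the manner of \citet{ct} and \citet{demko}.

\begin{lemma}\label{weights}
Under (A1) and (A2), $M=\vertiii{\Sigma}_\infty$ and $\vertiii{\Theta^0}_\infty$ are at most $C$. For every vertex $o$ there is $\Omega=\operatorname{diag}(\omega_i)$ with $0\le\omega_i\le\omega_o=1$ and $\tr\Omega\le C$, such that
\[
\Omega H+H\Omega\succeq c\,\Omega\qquad\text{for }H\in\{\Sigma,\ \Theta^0,\ BI-\Theta^0\}.
\]
\end{lemma}

\begin{lemma}\label{descent}
Assume (A1), (A2) and (P). For $\Theta\in\mathcal C$ and $0\le t\le1$, the matrix $\Theta_t=\Theta^0+e^{-t\Omega}\Delta e^{-t\Omega}$ lies in $\mathcal C$, and
\[
L(\Theta)-L(\Theta_t)\ge tn\big(c\|\Delta e_o\|^2-C\lambda^2\big).
\]
The same inequality holds for $L_0$.
\end{lemma}

\begin{lemma}\label{local}
Under the conditions of Theorem \ref{center} there is a constant $0<\epsilon_0<1/4$ such that, with $\delta=p^{-\epsilon_0}$, the bound $\Pi(\|\Delta\|_2>\delta)\le e^{-p}$ holds with probability tending to one.
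\end{lemma}

\begin{lemma}\label{data}
Under (A1), (A2) and (D), with probability tending to one, the following hold for all $i,j$, all $Q\in\{\Sigma,\Sigma^2\}$ and all $1\le r+s\le4$:
\[
\frac1p\sum_k\xi_{ik}^8\le C\rho^4,\qquad \Av_Q\He_{rs}(\xi_a,\xi_b)\simeq0 .
\]
\end{lemma}

\begin{proof}[\bf Proof of Theorem \ref{center}]
Fix data for which Lemmas \ref{local} and \ref{data} hold. The proof has four steps.
\begin{itemize}
\item \emph{Step 1} reduces the problem to the mean of $\Delta\Sigma\Delta$ under a typical $\Pi_R$.
\item \emph{Step 2} shows that in every row most entries of $\Delta$ have size $v_0$.
\item \emph{Step 3} computes the mean by integration by parts.
\item \emph{Step 4} passes from the mean to a posterior draw.
\end{itemize}

\emph{Step 1.} Let $K$ be a large absolute constant. Consider the event that $\|\Delta\|_2\le\delta$ and $(\Theta^{-1}-S)_{ij}>C'\lambda$. Increase $\theta_{ij}=\theta_{ji}$ by $\lambda$. The matrix stays in $\mathcal C$. The derivative of $\ell$ in this coordinate starts above $C'n\lambda/2$, its second derivative is $O(n)$, and the penalties are $c_0n\lambda$-Lipschitz. So $L$ decreases by at least $(C'/2-C)\log p$. Translation preserves Lebesgue measure, and hence the event has posterior mass at most $p^{-K-3}$ for large $C'$. The opposite sign is treated in the same way. Therefore
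\[
\mathcal G=\{\|\Delta\|_2\le\delta,\ \|U\|_\infty\le C\lambda\}\qquad\text{satisfies}\qquad\Pi(\mathcal G^c)\le p^{-K}.
\]

Introduce the symmetric matrices
\[
x=\frac{\Delta}{v_0},\qquad y=-\frac{\Theta^0U\Theta^0}{v_0},\qquad z=\frac{\Delta\Theta^{-1}\Delta}{v_0},\qquad h=nv_0(\Theta^{-1}-S).
\]
By \eqref{master} and the definitions,
\begin{equation}\label{field}
x=y+z,\qquad h=\xi-\rho\,\Sigma y\Sigma .
\end{equation}
On $\mathcal G$, the first equality in \eqref{master} gives $\|\Delta e_i\|\le C\sqrt p\,\lambda$. Thus on $\mathcal G$, for every $i$,
\begin{equation}\label{crude}
\|h\|_\infty\le C,\qquad\|y\|_\infty+\frac{\|xe_i\|}{\sqrt p}\le C\log p,\qquad\frac{\|ze_i\|}{\sqrt p}\le C\delta\log p .
\end{equation}
Since $\|U\|_2\le C\delta$ there, we also have
\begin{equation}\label{reduce}
\Delta_{ij}=v_0^2(x\Sigma x)_{ij}+O(\lambda)+O(pv_0^2\,\delta\log^2p).
\end{equation}

Call an off-diagonal pair $a$ \emph{free} if $\theta^0_a=0$ and $r_a=0$. By \eqref{crude}, at most $C\delta^2p$ entries in a row have $|z_a|>\log p$. At all other non-edges $|\theta_a|\le C\lambda$, so $q(\theta_a)\le p^{-K-2}$ when $A_0$ is large. Together with Markov's inequality, this shows that with posterior probability at least $1-3p^{-K/2}$ the array $R$ has two properties: each row contains at most $\delta p$ pairs that are not free, and $\Pi_R(\mathcal G^c)\le p^{-K/2}$. Fix such an $R$.

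Choose a smooth function $0\le\chi\le1$ that equals one near $\{\|\Delta\|_2\le\delta\}$ and vanishes outside $\{\|\Delta\|_2\le3\delta\}$. It can be obtained by mollifying the indicator of $\{\|\Delta\|_2\le2\delta\}$ at scale $\delta/(2p)$ in each entry. Its support lies in the interior of $\mathcal C$. Write $\av g=\Pi_R(\chi g)$.

Since $n\le p^4$, every integrand below is bounded on this support by a fixed power of $p$. This includes those that contain first or second derivatives of $\chi$. Take $K$ so large that the contribution of $\mathcal G^c$ is always negligible. We may then use \eqref{crude} inside $\av\cdot$. We may also drop derivatives of $\chi$, which vanish on $\mathcal G$.

For free $a$, the density of $\Pi_R$ is proportional to $e^{\ell-|x_a|}$ as a function of $x_a$. Moreover $\partial_a\ell=h_a$, where $\partial_a=\partial/\partial x_a$.

\medskip
\emph{Step 2.} Let $0\le T\le T_0=1/(4\rho M^2)$, and let $g$ be the matrix with entries $g_a=\operatorname{sign}(x_a)(|x_a|-T)_+$. Fix a vertex $o$ with its weights from Lemma \ref{weights}, and put
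\[
\Phi(T)=\frac1p\sum_{i,k}\omega_i\av{(|x_{ik}|-T)_+}.
\]
For free $a$, integration by parts gives $\av{|g_a|-g_ah_a}\simeq\av{1(|x_a|>T)}$. Sum this with weights $\omega_i/p$. The other pairs contribute $O(\sqrt\delta\log p)$, by \eqref{crude} and the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{virial}
\Phi(T)-\frac1p\sum_{i,k}\omega_i\av{g_{ik}h_{ik}}\simeq-\Phi'(T).
\end{equation}
By \eqref{field},
\[
h=\{\xi-\rho\Sigma(x-g)\Sigma\}-\rho\Sigma g\Sigma+\rho\Sigma z\Sigma .
\]
The entries of the first term are at most $1/4+\rho M^2T\le1/2$ in absolute value. The second term has a favorable sign, because
\[
\sum_{i,k}\omega_ig_{ik}(\Sigma g\Sigma)_{ik}=\tfrac12\tr\{g\Sigma g(\Sigma\Omega+\Omega\Sigma)\}\ge0 .
\]
The rows of $\Sigma z\Sigma$ have norm at most $C\delta\sqrt p\log p$, so the third term contributes negligibly. Thus \eqref{virial} yields
\[
\tfrac12\Phi(T)\le-\Phi'(T)+O(p^{-c}),\qquad0\le T\le T_0 .
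\]
As $-\Phi'\le\tr\Omega\le C$, we get $\Phi(0)\le C$ and then $\Phi(T)\le Ce^{-T/2}+O(p^{-c})$. The bound extends to all $T\ge0$, since $\Phi$ decreases and $T_0\asymp\log p$.

Keep only row $o$ and use $|y_a|\le|x_a|+|z_a|$. This gives the same bound for $p^{-1}\sum_k\av{(|y_{ok}|-T)_+}$. Integrating against $56T^6$ over $0\le T\le C\log p$ shows that $p^{-1}\sum_k\av{y_{ok}^8}\le C$.

Write $[X]=\max_i(p^{-1}\sum_k\av{X_{ik}^8})^{1/8}$. Minkowski's inequality gives $[\Sigma X\Sigma]\le M^2[X]$. By \eqref{field} and Lemma \ref{data},
\begin{equation}\label{moments}
[y]\le C,\qquad[h-\xi]\le C\rho,\qquad[\xi]+[h]\le C\sqrt\rho .
\end{equation}

\medskip
\emph{Step 3.} For smooth compactly supported $F$ with $F(0)=0$,
\[
\int F(t)e^{-|t|}\,dt=\int F''(t)e^{-|t|}\,dt .
\]
This is the Stein identity of the Laplace law \citep{pike}. Let $D_a=\partial_a+h_a=e^{-\ell}\partial_ae^{\ell}$. These operators commute. Taking $F=x_af\chi e^\ell$ gives, for free $a$ and each smooth $f$ used below,
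\begin{equation}\label{stein}
\av{x_af}\simeq2\av{D_af}+\av{x_aD_a^2f}.
\end{equation}
Put $H_{rs}=D_a^rD_b^s1$. Let $a,b$ be free and distinct as unordered pairs. Then \eqref{stein} gives
\begin{align}
\av{x_b}&\simeq2\av{h_b}+\av{x_bH_{02}},\label{s1}\\
\av{x_a^2}&\simeq2+4\av{x_aH_{10}}+\av{x_a^2H_{20}},\label{s2}\\
\av{x_ax_b}&\simeq2\av{x_bH_{10}}+\av{x_ax_bH_{20}}.\label{s3}
\end{align}
Two more applications in the variable $x_a$ turn the right side of \eqref{s3} into
\[
2\av{x_b(H_{10}+H_{30}+H_{50})}+\av{x_ax_bH_{60}}.
\]
Now apply \eqref{stein} in $x_b$, twice to the term with $H_{10}$ and once to the term with $H_{30}$:
\begin{equation}\label{s4}
\av{x_ax_b}\simeq4\av{H_{11}+H_{13}+H_{31}}+2\av{x_b(H_{14}+H_{32}+H_{50})}+\av{x_ax_bH_{60}}.
\end{equation}

The derivative $-\partial_a\partial_b\ell$ is given by the formula for $\Gamma_{ab}$ with $\Theta^{-1}$ in place of $\Sigma$. On $\mathcal G$ it equals $\Gamma_{ab}+O(\lambda)$, also when $a=b$. The derivatives of orders three to six are $O(nv_0^3)=O(\lambda)$. Hence $H_{rs}=\He_{rs}(h_a,h_b)+O(\lambda)$ on $\mathcal G$.

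We now apply $\Av_Q$ to these identities. Each integrand contains at most two entries of $x$, and its other factors are bounded on $\mathcal G$. The absolute row and column sums of $Q$ are bounded. By \eqref{crude} and Cauchy--Schwarz, replacing $x$ by $y$ and $H_{rs}$ by $\He_{rs}(h_a,h_b)$ changes an average negligibly. After this replacement the integrands are $O(\log^2p)$. The terms in which $a$ or $b$ is not free have total weight $O(\delta)$, so they may be added or removed at will. For $i\ne j$ the same holds for the single term $(k,l)=(j,i)$, in which $a$ and $b$ coincide. The remaining error terms are products of at most eight factors, which we bound by H\"older's inequality and \eqref{moments}.

First, \eqref{s2} and \eqref{s3} give, for all $i,j$,
\begin{equation}\label{m1}
\frac1p\av{(xQx)_{ij}}\simeq\frac1p\av{(yQy)_{ij}}=\frac{2\tr Q}{p}\,1(i=j)+O(\rho^{1/2}).
\end{equation}
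Second, put $t_3=\tr(\Sigma^3)/p$, multiply \eqref{s1} by $\xi_a$, and use Lemma \ref{data}:
\begin{equation}\label{m2}
\frac1p\av{(\xi\Sigma^2y)_{ij}}=2\Av_{\Sigma^2}\Gamma_{ab}+O(\rho^{3/2})=2\rho t_3\sigma_{ij}+O(\rho^{3/2}).
\end{equation}
Third, let $i\ne j$ and average \eqref{s4} with $Q=\Sigma$. Its last two terms contribute $O(\rho^{5/2})$. In $\He_{13}$ and $\He_{31}$, replacing $h$ by $\xi$ costs $O(\rho\cdot\rho^{3/2})$, and the resulting averages are negligible by Lemma \ref{data}. That lemma also gives $\Av_\Sigma\Gamma_{ab}\simeq\Av_\Sigma\,\xi_a\xi_b$. Therefore
\[
\frac1p\av{(x\Sigma x)_{ij}}=\frac4p\av{(h\Sigma h-\xi\Sigma\xi)_{ij}}+O(\rho^{5/2}).
\]
By \eqref{field},
\[
h\Sigma h-\xi\Sigma\xi=-\rho(\xi\Sigma^2y)\Sigma-\rho\Sigma(y\Sigma^2\xi)+\rho^2\Sigma(y\Sigma^3y)\Sigma .
\]
Use \eqref{m2} for the first two terms and \eqref{m1} for the third. After division by $p$, their means are $-2$, $-2$ and $+2$ times $\rho^2t_3\Sigma^2$. The entrywise errors are $O(\rho^{5/2})$, because $M\le C$. We conclude that
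\begin{equation}\label{m3}
\frac1p\av{(x\Sigma x)_{ij}}=-8\rho^2t_3(\Sigma^2)_{ij}+O(\rho^{5/2}),\qquad i\ne j.
\end{equation}

\medskip
\emph{Step 4.} Insert \eqref{m1} with $Q=\Sigma$, and \eqref{m3}, into \eqref{reduce}. The set $\mathcal G^c$ contributes $O(p^{-K/2})=O(\lambda)$ to the mean of $\Delta_{ij}$. Since $8pv_0^2\rho^2t_3=\beta_n$, we obtain
\[
\Pi_R(\Delta_{ii})=\alpha_n+O(\lambda+\alpha_n\sqrt\rho),\qquad
\Pi_R(\Delta_{ij})=-\beta_n(\Sigma^2)_{ij}+O(\lambda+\beta_n\sqrt\rho)\quad(i\ne j).
\]
By \eqref{herbst} and a union bound, all entries are within $C\lambda$ of their means with $\Pi_R$-probability at least $1-p^{-4}$. The bounds are uniform over the arrays $R$ retained in Step 1. Averaging over $R$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{select}]
By \eqref{logit} and (P),
\begin{equation}\label{cut}
q(t)\le p^{-3}\ \text{ if }|t|\le\frac{(A-3)\lambda}{c_0},\qquad
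q(t)\ge1-p^{-3}\ \text{ if }|t|\ge\frac{2(A+3)\lambda}{c_0}.
\end{equation}
Under (D) we have $\beta_n/\lambda\asymp p/\{\sqrt n(\log n)^{7/2}\}$.

In case (i), Theorem \ref{center} gives $|\theta_{ij}-\theta^0_{ij}|\le C\lambda$ for all $i\ne j$. For large $A_0$, the first part of \eqref{cut} then applies to every non-edge. By (A3), the second part applies to every edge.

In case (ii), Theorem \ref{center} gives $|\theta_{ij}|\ge\epsilon\beta_n/2-C\lambda\ge2(A+3)\lambda/c_0$ on $E_\epsilon$. In both cases a union bound over fewer than $p^2$ pairs finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{collapse}]
We adapt the column parametrization of \citet{wang12} to the spectral bound. Condition on the leading $(p-1)\times(p-1)$ block $P$ of $\Theta$. Almost surely $0\prec P\prec BI$. Write the last column as $(\vartheta,\theta_{pp})$, with
\[
\vartheta=\{P(BI-P)\}^{1/2}u,\qquad\theta_{pp}=u^T(BI-P)u+t .
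\]
The Jacobian does not depend on $(u,t)$. By Schur complements, $\det\Theta=t\det P$, and $\Theta\in\mathcal C$ exactly when $0<t\le B(1-\|u\|^2)$.

Represent $t=B\|w\|^2$ with $w\in\mathbb R^{n+2}$. Lebesgue measure in $w$ induces a multiple of $t^{n/2}dt$. So the conditional posterior is the image of the law proportional to $e^\Psi d\mu$, where $\mu$ is uniform on the unit ball of $\mathbb R^{p+n+1}$ and
\[
\Psi(u,w)=-\sum_{j<p}\{nS_{jp}\vartheta_j+\pen(\vartheta_j)\}-(nS_{pp}/2+\tau)\theta_{pp}.
\]
By \eqref{noise}, $S_{pp}\le C$ and $\|Se_p\|\le C\sqrt p\,\lambda$. Hence $\Psi$ is $C\Lambda$-Lipschitz on the ball, where $\Lambda=n\lambda\sqrt p$. Each $\vartheta_j$ is $B$-Lipschitz and has $\mu$-mean zero.

A 1-Lipschitz function on this ball is sub-Gaussian about its mean with variance proxy $C/p$ \citep[Chapter 2]{ledoux}. Jensen's inequality in the denominator therefore gives
\[
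\frac{\mu(e^{\pm\Lambda\vartheta_j+\Psi})}{\mu(e^\Psi)}\le\mu\big(e^{\pm\Lambda\vartheta_j+\Psi-\mu\Psi}\big)\le e^{C\Lambda^2/p}.
\]
Thus $\Pi(|\theta_{jp}|>(C+1)\Lambda/p)\le2e^{-\Lambda^2/p}=2p^{-n}$. The same holds in every column, and $\Lambda/p=\sqrt{n(\log p)/p}$. A union bound proves the first claim. If $p\ge n^2$ then $\Lambda/p\le\lambda$, and \eqref{cut} proves the second.
\end{proof}

\section*{Appendix B: Other Proofs}

\begin{proof}[\bf Proof of Lemma \ref{weights}]
We have $\Sigma=k_1\sum_{m\ge0}(I-k_1\Theta^0)^m$ and $\|I-k_1\Theta^0\|_2\le1-k_1^2$. The $(i,j)$ entry of the $m$th term vanishes for $m<\dist(i,j)$. So each of the three matrices satisfies $|H_{ij}|\le Ce^{-c\dist(i,j)}$ and $H\succeq cI$. With (A2), this bounds their absolute row sums.

Let $\omega_i=e^{-\kappa\dist(o,i)}$ on the component of $o$, and $\omega_i=0$ elsewhere. On that component, $\Omega^{-1/2}(\Omega H+H\Omega)\Omega^{-1/2}$ has entries
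\[
2H_{ij}\cosh\big(\kappa\{\dist(o,i)-\dist(o,j)\}/2\big).
\]
It differs from $2H$ by a symmetric matrix whose absolute row sums are at most
\[
C\sum_{r\ge1}r^de^{-cr}\{\cosh(\kappa r/2)-1\}.
\]
This tends to zero with $\kappa$, so a small constant $\kappa$ gives the matrix inequality. Finally, $\tr\Omega\le C$ by (A2).
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{descent}]
For $H=\Theta^0$ and $H=BI-\Theta^0$,
\[
H-e^{-t\Omega}He^{-t\Omega}=\int_0^te^{-s\Omega}(\Omega H+H\Omega)e^{-s\Omega}\,ds\succeq0 .
\]
Hence $\Theta_t\succeq e^{-t\Omega}\Theta e^{-t\Omega}\succ0$ and $BI-\Theta_t\succeq e^{-t\Omega}(BI-\Theta)e^{-t\Omega}\succeq0$.

The function $t\mapsto L(\Theta_t)$ is continuous and piecewise smooth. Evaluate all matrices at $\Theta_t$ and use $-U=\Theta^{-1}\Delta\Sigma$. Then
\begin{align*}
-\frac{d}{dt}L(\Theta_t)={}&n\tr(\Delta\Theta^{-1}\Delta\Sigma\Omega)+\sum_{i\ne j}\omega_i\Delta_{ij}\{nW_{ij}+\pen'(\theta_{ij})\}\\
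&+\sum_i\omega_i\Delta_{ii}(nW_{ii}+2\tau).
\end{align*}
By Lemma \ref{weights} and $\Theta^{-1}\succeq I/B$, the first term is at least $2c'n\sum_{i,j}\omega_i\Delta_{ij}^2$ for a constant $c'>0$.

Consider a non-edge, where $\Delta_{ij}=\theta_{ij}$. If $|\theta_{ij}|\le A\lambda/c_0$, then $q(\theta_{ij})\le1/2$. So $|\pen'|\ge c_0n\lambda/2\ge n|W_{ij}|$, and the summand is nonnegative. Otherwise the summand is at least
\[
-\omega_iC_1n\lambda|\Delta_{ij}|\ge-\omega_i(C_1c_0/A)\,n\Delta_{ij}^2\ge-\omega_ic'n\Delta_{ij}^2 .
\]
At an edge or a diagonal entry the summand is at least $-\omega_in(c'\Delta_{ij}^2+C\lambda^2)$, and these entries have total weight at most $d\tr\Omega$. Consequently
\[
-\frac d{dt}L(\Theta_t)\ge c'n\|(\Theta_t-\Theta^0)e_o\|^2-Cn\lambda^2 .
\]
For $t\le1$, each entry of $\Theta_t-\Theta^0$ retains at least the fraction $e^{-2}$ of its initial size. Integration in $t$ gives the claim. The proof for $L_0$ is the same, with $q\equiv0$.
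\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{mode}]
At a local minimizer, the left side in Lemma \ref{descent} is nonpositive for small $t$. So $\|(\tilde\Theta-\Theta^0)e_o\|\le C\lambda$ for every $o$. Now apply \eqref{cut}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{local}]
Put $\delta_0=\sqrt p\,\lambda+p^{3/2}/n$ in case (a) of (D), and $\delta_0=\sqrt p\,\lambda$ in case (b). In both cases $\delta_0\le p^{-c}$ and $n\delta_0^2\ge p$. Let
\[
\mathcal K=\{X=X^T:\ \|X\|_2\le C\sqrt{p/n},\ \|X\|_\infty\le C\lambda\}.
\]

We use the following observation twice. Suppose that $\nu_Z$ is $cn$-strongly log-concave, and that its mean $m(Z)$ is a $(C/\sqrt n)$-Lipschitz function of a standard Gaussian array $Z$. Then, with probability tending to one,
\begin{equation}\label{obs}
\|m(Z)-Em\|_\infty\le C\lambda,\qquad\nu_Z(Em+\mathcal K)\ge\tfrac12 .
\end{equation}
Indeed, apply \eqref{herbst} to $Z$ and to $X\sim\nu_Z$. Every linear functional of norm one of $m(Z)-Em$, or of $X-Em$, is then centered and sub-Gaussian with variance proxy $C/n$ under the joint law. Take a union bound over the entries and over a $\frac14$-net of the unit sphere of size $9^p$, and apply Markov's inequality.

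We first construct a nonrandom matrix $\bar\Theta$, with at most $d$ nonzero entries per row, such that with probability tending to one
\begin{equation}\label{goal}
\|\bar\Theta-\Theta^0\|_2\le C\delta_0,\qquad\Pi_0(f)\le C\delta_0,\qquad\text{where }f(\Theta)=\min_{X\in\mathcal K}\|\Theta-\bar\Theta-X\|_F .
\end{equation}

\emph{Case (a).} Take $\bar\Theta=\Theta^0$. By the Bartlett decomposition we may write $S=\Sigma^{1/2}TT^T\Sigma^{1/2}/n$. Here $T$ is lower triangular with independent entries, $T_{ii}^2\sim\chi^2_{n-i+1}$, and $T_{ij}\sim N(0,1)$ for $i>j$. Let $T_*=T-\sqrt nI$, let $G$ be the off-diagonal part of $T_*+T_*^T$, and let $W'=\Sigma^{1/2}G\Sigma^{1/2}/\sqrt n$. With probability tending to one, $\|T_*\|_2\le C\sqrt p$ and $\max_i|(T_*)_{ii}|\le C(\sqrt{\log p}+p/\sqrt n)$. Then
\[
\|W-W'\|_F\le C\big\|2\operatorname{diag}(T_*)/\sqrt n+T_*T_*^T/n\big\|_F\le C\delta_0 .
\]
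Let $\nu\propto e^{-V}$ on all symmetric matrices, where
\[
V(\Theta)=\frac n4\tr(\Sigma\Delta\Sigma\Delta)+\frac n2\tr(W'\Delta)+\sum_{i<j}\frac{|\Delta_{ij}|}{v_0}.
\]
This law is $cn$-strongly log-concave. The mean of $\Delta$ under $\nu$ is an odd, $(C/\sqrt n)$-Lipschitz function of $G$. So \eqref{obs} gives $\nu(f=0)\ge1/2$.

Put $\psi=(1-\sqrt nf)_+$ and $\nu'=\psi^2\nu/\nu(\psi^2)$. On the support of $\psi$ we have $\|\Delta\|_2\le C\sqrt{p/n}$, so $\Theta$ is interior to $\mathcal C$. There, almost everywhere,
\[
\nabla(L_0-V)=\frac n2\big(W-W'-\Sigma\Delta\Theta^{-1}\Delta\Sigma\big)+\tau I+\Xi,
\]
where $\Xi$ is supported on the edges and $\|\Xi\|_\infty\le1/v_0$. This gradient has Frobenius norm at most $Cn\delta_0$. Apply \eqref{lsi} to $\Pi_0$ with $g\propto\psi e^{(L_0-V)/2}$. As $\|\nabla\psi\|_F^2\le n$ and $\nu(\psi^2)\ge1/2$,
\[
\mathrm{KL}(\nu'\,\|\,\Pi_0)\le\frac Cn(n+n^2\delta_0^2)\le Cn\delta_0^2 .
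\]
The entropy inequality and \eqref{herbst} give
\[
|\Pi_0(f)-\nu'(f)|\le C\sqrt{\mathrm{KL}(\nu'\,\|\,\Pi_0)/n}\le C\delta_0 .
\]
Since $\nu'(f)\le n^{-1/2}$, this proves \eqref{goal}.

\emph{Case (b).} Write the data matrix as $Z\Sigma^{1/2}$, with $Z$ standard Gaussian. Replace $Z$ by its Frobenius projection onto $\{\|Z\|_2\le3\sqrt n\}$. With probability tending to one this changes nothing. It makes $S$, and therefore the mean $m(Z)$ of $\Pi_0$, a $(C/\sqrt n)$-Lipschitz function of $Z$. Take $\bar\Theta=Em$. By \eqref{obs}, $f$ has median zero under $\Pi_0$. So $\Pi_0(f)\le C/\sqrt n$ by \eqref{herbst}.

Let $J$ be a diagonal sign matrix that is constant on components. It commutes with $\Sigma^{1/2}$, and the prior is invariant under $\Theta\mapsto J\Theta J$. Thus $m(ZJ)=Jm(Z)J$ and $\bar\Theta=J\bar\Theta J$. Hence $\bar\Theta$ vanishes between different components.

The map $\Theta\mapsto\Theta_1$ of Lemma \ref{descent} sends $\mathcal C$ injectively into itself, with Jacobian $e^{-(p+1)\tr\Omega}$. A change of variables gives $\Pi_0(e^{L_0(\Theta)-L_0(\Theta_1)})\le e^{Cp}$. By Jensen's inequality and Lemma \ref{descent}, $\Pi_0(\|\Delta e_o\|^2)\le Cp/n$ for every $o$. With \eqref{obs}, this yields $\|\bar\Theta-\Theta^0\|_\infty\le C\sqrt{p/n}$. The difference is block diagonal with blocks of size at most $d$, so \eqref{goal} follows.

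\emph{From $\Pi_0$ to $\Pi$.} We have $d\Pi/d\Pi_0\propto e^F$, where $F=\sum_{i<j}\phi(\theta_{ij})$ and $\phi=-\log(1-q)$. The function $\phi$ is nonnegative and $c_0n\lambda$-Lipschitz, and $\phi(0)\le1$. Write $\Theta=\bar\Theta+X+N$ with $X\in\mathcal K$ and $\|N\|_F=f$. Put $\epsilon_1=1/(32B^2)$.

For the at most $dp$ pairs with $\bar\theta_a\ne0$,
\[
|\phi(\theta_a)-\phi(\bar\theta_a)|\le Cn\lambda(\lambda+|N_a|)\le Cn\lambda^2+\epsilon_1nN_a^2 .
\]
For any other pair, either $|\theta_a|\le(A-2)\lambda/c_0$ and $\phi(\theta_a)\le p^{-2}$, or else $|N_a|\ge|\theta_a|/2\ge cA\lambda$. In the second case
\[
\phi(\theta_a)\le Cn\lambda|N_a|\le CnN_a^2/A\le\epsilon_1nN_a^2,
\]
provided $A_0$ is large. So there is a number $F_0$, not depending on $\Theta$, with $|F-F_0|\le Cn\delta_0^2+\epsilon_1nf^2$.

By \eqref{goal} and \eqref{herbst}, $\Pi_0(f^2)\le C\delta_0^2$ and $\Pi_0(e^{2\epsilon_1nf^2})\le e^{Cn\delta_0^2}$. Jensen's inequality gives $\Pi_0(e^{F-F_0})\ge e^{-Cn\delta_0^2}$. Therefore $\Pi(e^{\epsilon_1nf^2})\le e^{Cn\delta_0^2}$, and
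\[
\Pi(f>C'\delta_0)\le e^{-n\delta_0^2}\le e^{-p}
\]
for a large constant $C'$. Since $\|\Delta\|_2\le f+C\delta_0$ and $\delta_0\le p^{-c}$, the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{data}]
Let $\zeta=\xi/\sqrt\rho=-\sqrt nW$. After a power of $\rho$ is factored out, each quantity in the lemma has the form $X=\Av_QP_{kl}(\zeta_a,\zeta_b)$. The polynomials $P_{kl}$ have degree at most eight and bounded coefficients.

The joint cumulants of the entries of $\zeta$ of fixed order $r\ge3$ are $O(n^{1-r/2})$. Hence their joint moments of order at most 16 agree, up to $O(n^{-1/2})$, with those of a centered Gaussian array with the same covariance. For that array the eighth moments are bounded and the Hermite polynomials have mean zero. So $EX=O(1)$ for the first quantity and $EX=O(n^{-1/2})$ for the second.

By Wick's formula, the Gaussian covariance of the terms $(k,l)$ and $(k',l')$ is at most $C$ times the sum of the absolute covariances between $\{\zeta_{ik},\zeta_{jl}\}$ and $\{\zeta_{ik'},\zeta_{jl'}\}$. For any pair $a$ and any row $i$, we have $\sum_{k'}|\operatorname{Cov}(\zeta_a,\zeta_{ik'})|\le2M^2$. It follows that
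\[
\operatorname{Var}X\le C(p^{-1}+n^{-1/2})\le Cp^{-1/2}.
\]
Finally, $X$ is a polynomial of degree at most 16 in the Gaussian data. By hypercontractivity \citep[Chapter 5]{janson}, the $L^{60}$ norm of $X-EX$ is at most a constant times its $L^2$ norm. Thus $P(|X-EX|>p^{-1/5})\le Cp^{-3}$. A union bound over $i,j$ completes the proof.
\end{proof}

\end{document}
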